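# Testing boson sampling states: a linear lower bound and a nearly matching test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure Gaussian states can be tested with a number of copies that does not depend on the number of modes. Girardi et al. proposed extending such tests to Gaussian unitaries applied to Fock states. We prove that testing this class on $n$ modes, at small trace distance $\varepsilon$, requires $\Omega(n/\varepsilon^2)$ copies, even with collective measurements. The same bound holds for the Gaussian orbit of $\chi^{\otimes n}$, for every fixed non-Gaussian pure state $\chi$ of one mode whose photon number has a finite exponential moment. It also holds for boson sampling states, that is, $n$ single photons sent through an unknown interferometer. For $n$ photons in $n$ modes we give a test using $\tilde O(n/\varepsilon^4)$ heterodyne samples, with no energy assumption but with inefficient classical post-processing. At fixed small $\varepsilon$, the sample complexity of this last problem is therefore linear in $n$ up to logarithmic factors.

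## I. Introduction

A property test decides from copies of a quantum state whether the state belongs to a given family or is far from it. Girardi et al. [1] studied this task for bosonic Gaussian states. They gave tests based on rotation symmetry and on the covariance matrix, and conjectured that for pure states the cost of the rotation test does not grow with the number of modes. It has since been proved that $O(1/\varepsilon^2)$ copies suffice [2–4].

One direction proposed in [1] is to test states obtained by applying a Gaussian unitary to a Fock state. These include the outputs of boson sampling experiments [5]. They resemble Gaussian states in several ways: they have $O(n^2)$ parameters, are determined by moments of low order, and can be learned efficiently at bounded photon number and squeezing [6]. When the interferometer is known, boson sampling states can also be certified efficiently with Gaussian measurements [7, 8].

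Less is known when the interferometer is unknown. Applying the test for finite sets of [9] to a net gives an upper bound of $\tilde O(n^2/\varepsilon^2)$ for pure inputs. Lower bounds that grow with the system size are known for matrix product states [10] and low-degree phase states [11], but we know of none in the literature for boson sampling states. Here we show that the answer is linear in $n$, up to logarithms.

### A. Summary of results

**Lower bound:** Testing boson sampling states with $n$ photons requires $\Omega(n/\varepsilon^2)$ copies, in any number of modes. If all Gaussian unitaries are allowed, the photons can be replaced by any fixed non-Gaussian pure state with a finite exponential moment of the photon number. Among such inputs $\chi$, the orbit of $\chi^{\otimes n}$ thus costs $O(1/\varepsilon^2)$ copies if $\chi$ is Gaussian and $\Omega(n/\varepsilon^2)$ otherwise.

**Upper bound:** For $n$ photons in $n$ modes, heterodyne detection of $\tilde O(n/\varepsilon^4)$ copies suffices. This is about the square root of the number of parameters. At fixed $\varepsilon$, entangled measurements can save only logarithmic factors.

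Section II defines the problem. Sections III and IV state the two theorems and explain the ideas behind them. The proofs are in the appendices.

## II. Preliminaries

**Problem.** Let $\mathcal P$ be a set of pure states. An *$\varepsilon$-test* for $\mathcal P$ is a measurement on copies of a state $\rho$. It must accept with probability at least $2/3$ if $\rho\in\mathcal P$, and with probability at most $1/3$ if $\frac12\|\rho-\psi\|_1>\varepsilon$ for all $\psi\in\mathcal P$.

For a matrix $A$, let $\Gamma(A)$ act as $A^{\otimes k}$ on the $k$-photon sector. For unitary $A$ this is an interferometer. With $G$ ranging over Gaussian unitaries, displacements included, we consider

$$
\begin{aligned}
\mathcal B_{n,m}&=\{\Gamma(U)|1\rangle^{\otimes n}|0\rangle^{\otimes (m-n)}: U\in \mathrm U(m)\},\\
\mathcal F_n&=\{G|k_1,\dots,k_n\rangle: k_i\ge0\},\\
\mathcal O_{n,m}(\chi)&=\{G|\chi\rangle^{\otimes n}|0\rangle^{\otimes (m-n)}\}.
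\end{aligned}
$$

A single-mode state $\chi$ is *light-tailed* if $\langle\chi|\lambda^{a^\dagger a}|\chi\rangle<\infty$ for some $\lambda>1$. Examples are cat states and finite superpositions of Fock states.

## III. A linear lower bound

**Theorem 1** (see Appendix B). *Let $\chi$ be a light-tailed non-Gaussian pure state of one mode. There are $c,\varepsilon_0,n_0>0$, depending only on $\chi$, such that for $m\ge n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$, every $\varepsilon$-test for $\mathcal O_{n,m}(\chi)$ uses at least*
$$cn/\varepsilon^2$$
*copies. The same holds, with absolute constants, for $\mathcal B_{n,m}$ and $\mathcal F_n$. The bound applies even if the input is promised to be pure and, in the last two cases, to contain exactly $n$ photons.*

The hard states come from a slightly non-unitary interferometer. For single photons they are proportional to $b_1^\dagger\cdots b_n^\dagger|0\rangle$, where the modes $b_i$ are not quite orthogonal. Such a deformation keeps a Gaussian state Gaussian. Applied to $\chi^{\otimes n}$, it splits the symplectic eigenvalues at first order, which no Gaussian unitary can do.

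After a random interferometer, the deformed and undeformed ensembles commute. They can therefore be compared by a second-moment calculation, in the spirit of Paninski [12] and O'Donnell and Wright [13]. The main work is to evaluate the overlaps that appear with relative error $O(\varepsilon^2/n)$.

## IV. Testing by heterodyne detection

**Theorem 2** (see Appendix C). *There is an absolute constant $C$ such that, for $n\ge2$ and $0<\varepsilon<1$, the set $\mathcal B_{n,n}$ has an $\varepsilon$-test that performs heterodyne detection on*
$$O\big(n\,\varepsilon^{-4}\log^C(n/\varepsilon)\big)$$
*copies and processes the outcomes classically. The input may be mixed and may have infinite energy.*

If the modes were known, we could estimate the witness $\sum_i\langle(\hat n_i-1)^2\rangle$, in the spirit of [7, 8]. Finding the modes from heterodyne data is an instance of independent component analysis. For this we use the fixed-point iteration of Hyvärinen and Oja [14], initialized by exhaustive search. However, modes estimated from $N$ samples give the witness a bias of order $n^2/N$, which is far too large.

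We remove this bias by polarizing the witness and inserting four independent estimates of the modes. A second statistic checks that the modes are orthogonal. For a far state we have no control over the variance of these statistics. The test therefore also checks how much individual samples could change them, and we show that this makes a variance bound unnecessary.

## V. Conclusion and future directions

Constant-copy testing does not extend from Gaussian states to Gaussian images of Fock states. For $n$ photons in an $n$-mode interferometer, the cost at fixed small $\varepsilon$ is $\tilde\Theta(n)$.

Our two bounds differ in their dependence on $\varepsilon$, and the upper bound does not cover squeezing or additional vacuum modes. We also do not know whether nearly linear sample complexity is possible in polynomial time. The gap between statistical and low-degree sample complexity in independent component analysis [15] suggests that it may not be.

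## Appendix A: Preliminaries and notation

We write $\langle x,y\rangle=x^\dagger y$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\operatorname{off}X$ is $X$ with its diagonal set to zero. Constants $c,C>0$ may change from line to line.

The quadrature vector is $\hat r$ and the symplectic form is $\Omega$. As in [1], the vacuum has covariance matrix $I$. For a covariance matrix $\Sigma$, the matrix $i\Omega\Sigma$ is diagonalizable, with eigenvalues $\pm\nu_j$ given by the symplectic eigenvalues. All $\nu_j$ equal $1$ exactly for pure Gaussian states.

Heterodyne detection returns $z\in\mathbb C^n$ with density $\pi^{-n}\langle z|\rho|z\rangle$. For a unit vector $x$, let $\hat n_x$ be the photon number of mode $x$. Then $|\langle x,z\rangle|^2$ is distributed as a $\mathrm{Gamma}(k+1)$ variable, with $k$ drawn from the law of $\hat n_x$.

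We use two results on random matrices.

**Fact A** [16]. If $F$ is a real $1$-Lipschitz function on $(\mathrm U(n),\|\cdot\|_F)$, then under Haar measure $\Pr(F\ge\mathbb EF+u)\le e^{-cnu^2}$ for $u>0$.

**Fact B** [17]. If $Y=\sum_tY_t$ is a sum of independent centered $n\times n$ matrices, $n\ge2$, then
$$\mathbb E\|Y\|^2\le C\log n\,\max\{\|\mathbb EYY^\dagger\|,\|\mathbb EY^\dagger Y\|\}+C\log^2n\;\mathbb E\max_t\|Y_t\|^2 .$$

## Appendix B: A linear lower bound

In this appendix, constants depend only on $\chi$.

### 1. The hard instance

The heterodyne outcome $\zeta$ of $\chi$ satisfies $\mathbb Ee^{c|\zeta|^2}=\langle(1-c)^{-a^\dagger a-1}\rangle$. So $\chi$ is light-tailed exactly when $\zeta$ is sub-Gaussian. Each real projection of $\zeta$ is distributed as a quadrature plus independent Gaussian noise. Hence being light-tailed is equivalent to all quadratures being sub-Gaussian, and is preserved by Gaussian unitaries.

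We may therefore assume that $\chi$ has mean zero and covariance $\nu I$, with $\nu>1$. The state $|1\rangle$ already has this form. Then
$$\mathbb E\zeta=\mathbb E\zeta^2=0,\qquad \kappa:=\mathbb E|\zeta|^2=\frac{\nu+1}2,\qquad \vartheta:=\kappa(\kappa-1)>0 .$$

Let $\psi=\chi^{\otimes n}\otimes|0\rangle^{\otimes(m-n)}$. Every $\Gamma(A)$ below acts on the first $n$ modes only. We take $n$ even; for odd $n$, let these operators act on the first $n-1$ modes.

Let $R=W\operatorname{diag}(I_{n/2},-I_{n/2})W^\dagger$ with $W$ Haar random, so that $R^2=I$ and $\operatorname{tr}R=0$. For a sufficiently small $t>0$, put $s=t/\sqrt n$ and
$$f(A)=\langle\psi|\Gamma(A)|\psi\rangle,\qquad \phi_R=\frac{\Gamma(e^{sR/2})\psi}{\sqrt{f(e^{sR})}} .$$

Call $R$ *good* if $\sum_iR_{ii}^2\le C_0$ and $\sum_{ij}|R_{ij}|^3\le C_0\sqrt n$. The map $W\mapsto R$ is $2$-Lipschitz and $\mathbb ER=0$. Fact A thus gives $\mathbb E|R_{ij}|^p\le Cn^{-p/2}$ for $p=2,3$. Applying it again to the $\ell^2$ norm of the diagonal and the $\ell^3$ norm of all entries gives, for a large enough $C_0$,
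$$\Pr(R\text{ is not good})\le e^{-n}.\tag{B1}$$

### 2. Overlap estimates

Let $z\in\mathbb C^n$ have independent coordinates distributed as $\zeta$, and put $M(B)=\mathbb Ee^{z^\dagger Bz}$. A *hybrid* is obtained from $z$ by replacing some coordinates with independent circular Gaussians of variance $\kappa$.

**Lemma 3.** *There are $c_1\in(0,1)$ and $t_0>0$ such that the following hold for complex matrices $B$.*

1. *If $\|B\|_F\le c_1$ and $|\operatorname{tr}B|\le1$, then $\mathbb E|e^{y^\dagger By}|\le C$ for every hybrid $y$.*
2. *If $t\le t_0$, $\|B\|\le t/\sqrt n$, $\sum_i|B_{ii}|^2\le t^2/n$ and $\sum_{ij}|B_{ij}|^3\le t^3/n$, then*
$$|M(B)-\det(I-\kappa B)^{-1}|\le Ct^2/n .$$

*Proof.* Part 1 is the Hanson–Wright argument [18]. By Cauchy–Schwarz it suffices to treat the diagonal and off-diagonal parts of $2B$ separately. The diagonal contributes at most $\exp(2\kappa|\operatorname{tr}B|+C\|B\|_F^2)$, because the $|y_i|^2$ are sub-exponential.

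For $B^\circ=\operatorname{off}B$, decoupling and sub-Gaussianity give
$$\mathbb Ee^{2\operatorname{Re}y^\dagger B^\circ y}\le \mathbb Ee^{8\operatorname{Re}y^\dagger B^\circ y'}\le\mathbb Ee^{C\|B^\circ y'\|^2}\le\mathbb Ee^{C'\|B^{\circ\dagger}\gamma\|^2}\le C .$$
Here $y'$ is an independent copy of $y$, and the third step linearizes the square with a standard Gaussian vector $\gamma$.

For part 2 we apply Lindeberg replacement twice. The all-Gaussian hybrid gives $\det(I-\kappa B)^{-1}$. Let $\delta_i$ denote the change in $\mathbb Ee^{y^\dagger By}$ when coordinate $i$ is switched from Gaussian to $z_i$. Telescoping twice,
$$M(B)-\det(I-\kappa B)^{-1}=\sum_i\delta_i+\sum_{j<i}\delta_i\delta_j .$$
In the single differences all other coordinates are Gaussian. In the double differences they form a hybrid.

Multiply row $i$ and column $i$ of $B$ by the same $\alpha\in\mathbb C$, and likewise row and column $j$ by $\beta$. Put $r_i=t/n+|B_{ii}|$ and $b_{ij}=|B_{ij}|+|B_{ji}|$. Suppose that
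$$|\alpha|^2\le\frac{c_2}{r_i+b_{ij}},\qquad|\beta|^2\le\frac{c_2}{r_j+b_{ij}} .$$
Then the new matrix has squared Frobenius norm at most $t^2+4c_2+3c_2^2$ and trace of modulus at most $t+2c_2$. Choose $c_2$, and then $t_0$, small. By part 1, $\delta_i\delta_j$ is bounded and holomorphic on this bidisc, which contains $(1,1)$.

The coefficient of $\alpha^k$ in the integrand is a polynomial of degree $k$ in $y_i,\bar y_i$. The two laws of $y_i$ have the same moments up to order two. So $\delta_i\delta_j$ is divisible by $\alpha^3$, and similarly by $\beta^3$. The Schwarz lemma gives
$$|\delta_i\delta_j|\le C(r_i+b_{ij})^{3/2}(r_j+b_{ij})^{3/2}.$$

A single difference is bounded in the same way for $|\alpha|^2\le c_2/r_i$. It is also even in $\alpha$, as one sees by changing the sign of all the other coordinates. It is therefore divisible by $\alpha^4$, and $|\delta_i|\le Cr_i^2$.

Finally, $\sum_ir_i^2$ and $\sum_jb_{ij}^2$ are at most $4t^2/n$. By Hölder's inequality, $\sum_ir_i^{3/2}$ and $\sum_jb_{ij}^{3/2}$ are at most $Ct^{3/2}/\sqrt n$. Also $\sum_{ij}b_{ij}^3\le8t^3/n$. Summing the bounds gives $Ct^2/n+Ct^3/n$. ∎

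To connect this with $f$, we use
$$\Gamma(A)=\frac1{\det A}\int e^{z^\dagger(I-A^{-1})z}\,|z\rangle\langle z|\,\frac{d^{2n}z}{\pi^n}\qquad(\|I-A^{-1}\|<1).$$
Indeed, between unnormalized coherent states with amplitudes $u,v$, both sides equal $e^{u^\dagger Av}$. Both sides preserve photon number, so we may sum over sectors. This gives
$$f(A)=M(I-A^{-1})\tag{B2}$$
whenever $\det A=1$ and $I-A^{-1}$ satisfies the hypotheses of Lemma 3(1), which ensure absolute convergence. In particular, $\phi_R$ is well defined.

**Lemma 4.** *For all $R,R'$ we have $|f(e^{sR}e^{sR'})|\le e^{Ct^2}$. If both are good, then*
$$\log|f(e^{sR}e^{sR'})|=\vartheta t^2\Big(1+\frac{\operatorname{tr}RR'}n\Big)+O(t^2/n).$$
*In particular, $f(e^{sR})\le e^{Ct^2}$ for all $R$, and $\log f(e^{sR})=\vartheta t^2/2+O(t^2/n)$ for good $R$.*

*Proof.* In operator norm,
$$B:=I-e^{-sR'}e^{-sR}=s(R+R')-s^2(I+R'R)+O(s^3).$$
Thus $\|B\|_F\le Ct$ and $|\operatorname{tr}B|\le Ct^2$. The function $\lambda\mapsto M(\lambda B)$ is bounded for $|\lambda|\le c/t$, so $M(B)=1+\kappa\operatorname{tr}B+O(t^2)$. This proves the first claim.

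We also have $\|B-s(R+R')\|_F\le Ct^2/\sqrt n$. For good $R,R'$, Lemma 3(2) therefore applies with $Ct$ in place of $t$.

Expand $-\log\det(I-\kappa B)$ in powers of $s$. A word of odd length in the involutions $R,R'$ is conjugate to one of them, so it has trace zero. Hence
$$-\log\det(I-\kappa B)=(\kappa^2-\kappa)s^2(n+\operatorname{tr}RR')+O(ns^4),$$
which proves the second claim. For the last claims, take $R'=R$ and halve $t$. ∎

### 3. Indistinguishability

Let $U\in\mathrm U(n)$ be Haar random, and let $\rho$ be the average state of $N$ copies of $\Gamma(U)\psi$. Reweight the law of $R$ by $f(e^{sR})^N/Z$, where $Z=\mathbb Ef(e^{sR})^N$. Let $\sigma$ be the average state of $N$ copies of $\Gamma(U)\phi_R$ under the reweighted law. The symbol $\mathbb E$ continues to refer to the original law.

**Lemma 5.** *If $n\ge n_0$ and $N\le c_3n/t^2$ for a small enough $c_3$, then $\frac12\|\rho-\sigma\|_1\le\frac14$. Moreover, $R$ is good with reweighted probability at least $0.99$.*

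*Proof.* Put $K_R=\Gamma(e^{sR/2})^{\otimes N}$. Under the original law, $URU^\dagger$ is independent of $U$. Therefore $\sigma=Z^{-1}\mathbb E\,K_R\rho K_R$.

The state $\rho$ commutes with every $\Gamma(U)^{\otimes N}$. It is thus block diagonal in total photon number, with finite-dimensional blocks. On each block, $[\rho,\Gamma(A)^{\otimes N}]$ is a polynomial in $A$ that vanishes on $\mathrm U(n)$, so it vanishes identically. Hence
$$\sigma=\rho\Lambda,\qquad\Lambda=Z^{-1}\mathbb EK_R^2 ,$$
where $\Lambda$ commutes with $\rho$ and with every $\Gamma(U)^{\otimes N}$. By Cauchy–Schwarz,
$$1+\|\sigma-\rho\|_1^2\le\operatorname{tr}\rho\Lambda^2=\|\Lambda\psi^{\otimes N}\|^2=Z^{-2}\,\mathbb E f(e^{sR}e^{sR'})^N ,\tag{B3}$$
with $R'$ an independent copy of $R$.

For fixed $R'$, the variable $\operatorname{tr}RR'$ is centered and $2\sqrt n$-Lipschitz in $W$. By Fact A it is sub-Gaussian with an absolute constant. Since $Nt^2/n\le c_3$, Lemma 4 and (B1) give
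$$Z\ge(1-e^{-n})e^{N\vartheta t^2/2-Cc_3},$$
$$\mathbb E|f(e^{sR}e^{sR'})|^N\le e^{N\vartheta t^2+Cc_3}+2e^{-n+Cc_3n}.$$
For small $c_3$ and large $n$, (B3) is at most $5/4$. The reweighted probability that $R$ is not good is at most $e^{-n+Cc_3n}/Z\le0.01$. ∎

### 4. Distance from the property

Let $\mathcal C=\mathcal O_{n,m}(\chi)$, except that for $\chi=|1\rangle$ we take the larger set $\mathcal C=\mathcal F_m$.

**Lemma 6.** *There is $c_4>0$ such that, for $n\ge n_0$, small $t$ and good $R$, the state $\phi_R$ has trace distance greater than $c_4t$ from every state in $\mathcal C$.*

*Proof.* We begin with two observations. Suppose an observable $O$ has means $o_1,o_2$ and standard deviations $\sigma_1,\sigma_2$ in pure states $\psi_1,\psi_2$ at trace distance $d\le1/2$. Then
$$|o_1-o_2|\le2d(\sigma_1+\sigma_2).\tag{B4}$$
This follows from $(o_1-o_2)\langle\psi_1|\psi_2\rangle=\langle\psi_1|(O-o_2)\psi_2\rangle-\langle(O-o_1)\psi_1|\psi_2\rangle$, since $(O-o_i)\psi_i\perp\psi_i$.

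Next, let $\psi'\in\mathcal C$ have mean $\mu$ and covariance $\Sigma'$. For real symmetric $H$,
$$\operatorname{sd}_{\psi'}\big((\hat r-\mu)^TH(\hat r-\mu)\big)\le C\|\Sigma'\|\,\|H\|_F .\tag{B5}$$
To see this, write $\hat r-\mu=S\xi$ with $SS^T=\Sigma'$. Here $\xi$ lists the rescaled quadratures of independent centered modes, with uniformly bounded fourth moments. In $\xi^TS^THS\xi$, terms supported on different sets of modes are uncorrelated. The variance is therefore at most $C\|S^THS\|_F^2$.

**Step one: an observable that shifts at first order.** Let $Q=n^{-1/2}\sum_{ij}R_{ij}a_i^\dagger a_j$, so that $\phi_R\propto e^{tQ/2}\psi$. Since $\langle a\rangle_\chi=\langle a^2\rangle_\chi=0$,
$$\langle Q\rangle_\psi=0,\qquad\langle Q^2\rangle_\psi\ge\frac\vartheta n\sum_{i\ne j}|R_{ij}|^2\ge\frac\vartheta2 .$$
By (B2) and Lemma 3(1), $h(\lambda)=\langle e^{\lambda Q}\rangle_\psi$ is bounded and holomorphic on a disc of constant radius. For small $t$ it follows that
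$$\langle Q\rangle_{\phi_R}=\frac{h'(t)}{h(t)}\ge ct,\qquad\langle Q^2\rangle_{\phi_R}\le C,\qquad|\langle\psi|\phi_R\rangle|^2=\frac{h(t/2)^2}{h(t)}\ge1-Ct^2.\tag{B6}$$

**Step two: moments of nearby members of $\mathcal C$.** Suppose $\psi'\in\mathcal C$ is at distance $d\le t$ from $\phi_R$. By (B6), it is within $Ct$ of $\psi$. Let $\Sigma$ be the covariance of $\psi$, and put $E=\Sigma'-\Sigma$ and $\ell=\|\Sigma'\|\ge1$.

Applying (B4) to linear observables gives $\|\mu\|\le Ct\sqrt\ell$. Applying it to the observables in (B5) gives
$$\|E\|_F\le C\|\mu\|^2+Ct(\ell+\|\mu\|)\le Ct\ell.$$
Since $\ell\le\nu+\|E\|_F$, for small $t$ we obtain
$$\ell\le2\nu,\qquad\|\mu\|\le Ct,\qquad\|E\|_F\le Ct.$$

**Step three: the symplectic spectrum forbids a first-order shift.** The matrix $K=i\Omega\Sigma$ is Hermitian, with spectrum in $\{\pm1,\pm\nu\}$. Let $P$ project onto its $n$-dimensional $\nu$-eigenspace, and put $F=i\Omega E$.

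The matrix $K+F=i\Omega\Sigma'$ also has eigenvalue $\nu$ with multiplicity $n$. This is immediate on the Gaussian orbit of $\psi$. On $\mathcal F_m$, the spectrum of $K+\tau F$ stays within $\|F\|<1/2$ of $\{\pm1,\pm3\}$ for $0\le\tau\le1$. So exactly $n$ eigenvalues of $K+F$ lie near $3$. They are odd integers, so they equal $3$.

Thus $K+F-\nu$ has rank $2m-n$. Its block $D=P^\perp(K+F-\nu)P^\perp$ has the same rank, and $\|D^{-1}\|\le C$. The Schur complement must vanish. Using $Pi\Omega=P$, we get
$$PEP=PFP=PFP^\perp D^{-1}P^\perp FP,\qquad\|PEP\|_1\le C\|E\|_F^2\le Ct^2 .$$

Write $Q=\hat r^TH\hat r$. The matrix $H$ is real, is supported on the first $n$ modes, commutes with $\Omega$, and has $\|H\|_F\le1$. Hence $H=PHP+\bar PH\bar P$. Since $\langle Q\rangle_\psi=0$,
$$\langle Q\rangle_{\psi'}=\operatorname{Re}\operatorname{tr}(HPEP)+\mu^TH\mu=O(t^2).$$
Also $\operatorname{sd}_{\psi'}(Q)\le C$, by (B5) and step two. Now (B4) and (B6) give $ct-Ct^2\le Cd$, which proves the lemma. ∎

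**Proof of Theorem 1.** Take $t=\varepsilon/c_4$. For $\mathcal B_{n,m}$ take $\chi=|1\rangle$, and for $\mathcal F_n$ take in addition $m=n$. Each of the three properties contains all the states $\Gamma(U)\psi$ and is contained in $\mathcal C$.

Suppose that a test uses $N\le c_3n/t^2$ copies. It accepts $\rho$ with probability at least $2/3$. By Lemmas 5 and 6, it accepts $\sigma$ with probability at most $1/3+0.01$. This contradicts $\frac12\|\rho-\sigma\|_1\le\frac14$. All inputs used are pure, and for $\chi=|1\rangle$ they contain exactly $n$ photons. ∎

## Appendix C: Testing by heterodyne detection

In this appendix, constants are absolute. A *batch* consists of $N$ heterodyne samples. Put $L=\log N$ and $\eta=c_5\varepsilon^2$, with $c_5$ small. We choose $N$ so that
$$N\ge C_1\,nL^{C_1}/\eta^2\tag{C1}$$
for a sufficiently large $C_1$. We write $o(1)$ for quantities that can be made arbitrarily small by increasing $C_1$.

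### 1. Bounding a mean without a variance bound

Let $\mathcal A\subset\mathbb C^n$ be compact. Let $f$ be a map from $\mathcal A^k$ to a finite-dimensional seminormed space, polynomial in the real coordinates. Given batches $S^1,\dots,S^k$ in $\mathcal A$, define
$$[f]=\max_{J\subseteq\{1,\dots,k\}}N^{-|J|}\sup_{s_a\in\mathcal A,\ a\in J}\Big\|\operatorname*{avg}_{s_a\in S^a,\ a\notin J}f(s_1,\dots,s_k)\Big\| .$$
The term $J=\emptyset$ is the size of the empirical mean. The other terms measure the possible influence of individual samples.

**Lemma 7.** *If the samples are drawn independently from any distribution on $\mathcal A$, then $[f]\ge2^{-k}\|\mathbb Ef\|$ with probability at least $50^{-k}$.*

*Proof.* Let $k=1$. By duality we may assume that $f$ is real valued, with mean $a>0$. If $\sup|f|>Na$, the term $J=\{1\}$ suffices.

Otherwise write the sum over the batch as $T=Na+Y$. Here $Y$ is a sum of independent centered terms bounded by $2Na$, so
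$$\mathbb EY^4\le3(\mathbb EY^2)^2+4N^2a^2\,\mathbb EY^2.$$
Consequently $\mathbb ET^4\le24(\mathbb ET^2)^2$. By the Paley–Zygmund inequality, $|T|\ge Na/2$ with probability at least $9/(16\cdot24)>1/50$.

For general $k$, fix the first $k-1$ batches. They define a seminorm $[\,\cdot\,]$ on maps of $k-1$ variables. Apply the case $k=1$ to $s\mapsto f(\cdot,s)$ in this seminorm. It gives $[f]\ge\frac12[\mathbb E_sf(\cdot,s)]$ with probability at least $1/50$, and induction finishes the proof. ∎

### 2. The test

Define
$$g(\zeta)=\bar\zeta\,(2-|\zeta|^2/2),\qquad w(\zeta)=(|\zeta|^2-1)(|\zeta|^2-4),\qquad w_L=\min\{w,4L^2+4\}.$$
In the Fock state $|k\rangle$, the mean of $w$ is $(k-1)^2$.

Given a matrix $V$ with unit columns $v_i$, let $X_V(z)$ be the matrix with columns $z\,g(\langle v_i,z\rangle)$. It has rank at most one. Let $X_V(S)$ be its average over a batch $S$.

For matrices $X^1,\dots,X^4$ with columns $x_i^a$, put
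$$
\begin{aligned}
\Phi&=\sum_{i\ne j}\langle x^1_i,x^2_j\rangle\langle x^3_j,x^4_i\rangle,\\
\Psi_z&=\sum_i\langle x^1_i,(zz^\dagger-I)x^2_i\rangle\,\langle x^3_i,(zz^\dagger-4I)x^4_i\rangle .
\end{aligned}
$$
Let $\Psi_Z$ be the average of $\Psi_z$ over a batch $Z$. When all four arguments equal $X$, with normalized columns $\hat x_i$, these become
$$\Phi=\sum_{i\ne j}|\langle x_i,x_j\rangle|^2,\qquad\Psi_z=\sum_i\|x_i\|^4\,w(\langle\hat x_i,z\rangle).\tag{C2}$$

> **Test (one round).**
>
> 1. Using one batch, choose a unitary $V$ that minimizes $\max_i\operatorname{avg}_z w_L(\langle v_i,z\rangle)$.
> 2. Repeat $\lceil L\rceil$ times: take a fresh batch $S$ and replace $V$ by $X_V(S)$ with its columns normalized. Reject if a column is zero.
> 3. Take fresh batches $S^1,\dots,S^4,Z$. Reject unless they lie in
> $$\mathcal A=\{z:\|z\|^2\le nL^2,\ \max_i|\langle v_i,z\rangle|\le L\}.$$
> 4. Accept if and only if $[f]\le\eta$ for each of the following maps:
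>    - (a) $X_V(s_1)-V$, in the largest column norm;
>    - (b) $s_1s_1^\dagger-2I$, in the operator norm;
>    - (c) $\Phi(X_V(s_1),\dots,X_V(s_4))$;
>    - (d) $\Psi_Z(X_V(s_1),\dots,X_V(s_4))$.

### 3. Soundness

**Lemma 8.** *Let $p_0=50^{-4}/10$. If one round accepts $\rho$ with probability greater than $1-p_0$, then $\rho$ is within trace distance $C\sqrt\eta$ of $\mathcal B_{n,n}$.*

*Proof.* Fix an outcome $V$ of step 2 for which the conditional acceptance probability exceeds $1-p_0$. Step 3 forces $\Pr(z\notin\mathcal A)\le1/N$. Let $\mu$ be the law of $z$ conditioned on $\mathcal A$, and put $X=\mathbb E_\mu X_V(z)$.

With samples from $\mu$, step 4 fails with probability less than $p_0$. Lemma 7 gives
$$\|x_i-v_i\|\le2\eta,\qquad\|\mathbb E_\mu zz^\dagger\|\le3,\qquad\sum_{i\ne j}|\langle x_i,x_j\rangle|^2\le16\eta .\tag{C3}$$
By Markov's inequality and Lemma 7, we also have $|\Psi_Z(X,X,X,X)|\le16\eta$ with probability at least $9/10$ over $Z$.

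**Step one: each mode $\hat x_i$ holds one photon.** Let
$$b(z)=\sum_i\|x_i\|^4w_L(\langle\hat x_i,z\rangle).$$
By (C2), $b(z)\le\Psi_z(X,X,X,X)$. Also $K:=2\sup|b|\le CnL^2$.

A sum $Y$ of independent, identically distributed centered variables bounded by $K$ satisfies $\Pr(Y>-4K)\ge1/4$. This follows from the Berry–Esseen theorem if $\operatorname{sd}Y\ge2K$, and from Chebyshev's inequality otherwise. Hence $\mathbb E_\mu b\le16\eta+4K/N$. Removing the conditioning costs at most $K/N$, so $\mathbb E_\rho b\le17\eta$.

For large $L$, the mean of $w_L$ in $|1\rangle$ is at least $-1/N$, by the Gamma tail bound. Its mean in $|k\rangle$ is at least $1/2$ for every $k\ne1$. Indeed, the mean of $\min\{w,1\}$ tends to $1$ as $k\to\infty$, and monotone convergence handles the finitely many remaining $k$. Therefore
$$\sum_i\Pr(\hat n_{\hat x_i}\ne1)\le C\eta.\tag{C4}$$

**Step two: orthogonalizing the modes.** Let $U$, with columns $u_i$, be a unitary polar factor of $\hat X=(\hat x_i)$. By (C3),
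$$\|\hat X-U\|_F^2\le\|\hat X^\dagger\hat X-I\|_F^2\le C\eta.$$
Up to a phase, $u_i=\cos\theta_i\,\hat x_i+\sin\theta_i\,y_i$ with a unit vector $y_i\perp\hat x_i$, and $\sum_i\theta_i^2\le C\eta$.

Let $T_i$ be the beam splitter of angle $\theta_i$ on the modes $\hat x_i,y_i$. It maps the subspace $\hat n_{\hat x_i}=1$ onto the subspace $\hat n_{u_i}=1$. The vectors $(T_i-I)|1,k\rangle$ are orthogonal for different $k$, and have squared norm at most $\min\{4,\theta_i^2(3k+1)\}$. Applying the triangle inequality to a purification of $\rho$ gives
$$\Pr(\hat n_{u_i}\ne1)\le2\Pr(\hat n_{\hat x_i}\ne1)+8\big\langle\min\{1,\theta_i^2(\hat n_{y_i}+1)\}\big\rangle .$$

A $\mathrm{Gamma}(k+1)$ variable exceeds $(k+1)/2$ with probability at least $1/8$, by Paley–Zygmund. So the last expectation is at most
$$16\,\mathbb E_\rho\min\{1,\theta_i^2|\langle y_i,z\rangle|^2\}\le16(3\theta_i^2+1/N),$$
where we used (C3). Summing over $i$ and using (C4) gives $\sum_i\Pr(\hat n_{u_i}\ne1)\le C\eta$.

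The $\hat n_{u_i}$ commute. By a union bound, $\rho$ has squared fidelity at least $1-C\eta$ with $\Gamma(U)|1\rangle^{\otimes n}$. ∎

### 4. Completeness

Now let the input be $\Gamma(U)|1\rangle^{\otimes n}$, and use the columns of $U$ as coordinates. The $z_j$ are independent, with density $|\zeta|^2e^{-|\zeta|^2}/\pi$. They are sub-Gaussian and circularly symmetric, with $\mathbb E|z_j|^2=2$ and $\mathbb E|z_j|^4=6$.

Expanding moments gives
$$\big(\mathbb EX_V(z)\big)_{ji}=|V_{ji}|^2V_{ji},\qquad\bar\Psi:=\mathbb E\Psi_z=\sum_i\beta(x_i^1,x_i^2,x_i^3,x_i^4),\tag{C5}$$
where
$$\beta(p,q,r,s)=4\langle p,s\rangle\langle r,q\rangle-2\langle p,q\rangle\langle r,s\rangle-2\sum_j\bar p_jq_j\bar r_js_j .$$

The law of $z$ also satisfies the Poincaré inequality
$$\operatorname{Var}F\le3\,\mathbb E\|\nabla F\|^2 .\tag{C6}$$
By tensorization it suffices to check one coordinate $re^{i\theta}$. Write $\operatorname{Var}F=\mathbb E_\theta\operatorname{Var}_rF+\operatorname{Var}_\theta\mathbb E_rF$. The first term is at most $\frac12\mathbb E|\nabla F|^2$, because $r$ is the norm of a standard Gaussian vector in $\mathbb C^2$. The second is at most $\mathbb E_\theta(\mathbb E_r\,r|\nabla F|)^2\le2\,\mathbb E|\nabla F|^2$.

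We write $Y\prec y$ if $\Pr(|Y|>C_\delta L^Cy)\le\delta/L$ for every $\delta>0$. This follows, for example, from $\mathbb E|Y|^2\le CL^Cy^2$. We will use $O(L)$ such bounds, each conditionally on earlier batches, so their total failure probability is $O(\delta)$.

**Lemma 9.** *Let $h_i(z)=P(\langle p_i,z\rangle,\langle q_i,z\rangle,\langle r_i,z\rangle)$ for $i=1,\dots,n$. Here $P$ is a fixed odd polynomial of degree at most three in its arguments and their conjugates, and the matrices $(p_i),(q_i),(r_i)$ have norm at most $3$. Let $\Xi$ be the batch average of $zh(z)^T$ minus its mean. Then, for every matrix $G$,*
$$\|\mathbb Ezh^T\|\le C,\qquad\mathbb E|\operatorname{tr}G\Xi|^2\le\frac{C\|G\|_F^2}N,\qquad\|\Xi\|\prec\sqrt{\frac nN},\qquad\max_{i,j}|\Xi_{ji}|\prec\frac1{\sqrt N}.$$

*Proof.* Since $P$ is odd, $\mathbb Eh=0$. The norm assumption gives $\|\nabla(b^Th)\|^2\le C\sum_i|b_i|^2|\nabla P|_i^2$, where $|\nabla P|_i$ is evaluated at the arguments of $h_i$. So (C6) yields $\mathbb E|b^Th|^2\le C\|b\|^2$. The first bound follows by Cauchy–Schwarz.

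The gradient of $\sum_i(Gz)_ih_i$ has squared norm at most
$$C\|G^Th\|^2+C\sum_i|(Gz)_i|^2|\nabla P|_i^2.$$
This has mean at most $C\|G\|_F^2$, which proves the second bound.

These two estimates give $\mathbb E|z_j\,b^Th|^2\le C$ for unit $b$, and hence $\mathbb E\|z\|^2|b^Th|^2\le Cn$. Hölder's inequality gives $\mathbb E\|h\|^2|\langle b,z\rangle|^2\le Cn$. Sub-Gaussian tails give $\mathbb E\max_t\|z_t\|^2\|h(z_t)\|^2\le CL^Cn^2$. Fact B now proves the third bound.

Finally, the Marcinkiewicz–Zygmund inequality bounds the $p$-th moment norm of each entry of $\Xi$ by $Cp^{5/2}/\sqrt N$. Take $p=L$ and use $n^{2/L}\le e^2$. ∎

**Lemma 10.** *With failure probability $O(\delta)$, and after relabeling coordinates, step 2 ends with $\|V\|\le2$ and $\max_{i\ne j}|V_{ji}|\le C_\delta L^C/\sqrt N$.*

*Proof.* The function $w_L$ is bounded by $CL^2$ and is $CL^2$-Lipschitz. Apply Hoeffding's inequality on a $1/N$-net of the unit sphere, of size at most $(3N)^{2n}$. It shows that the empirical means in step 1 have uniform error $\prec\sqrt{n/N}$.

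By (C5), uniformly over unit $v$,
$$\mathbb Ew_L(\langle v,z\rangle)=2-2\sum_j|v_j|^4+o(1).$$
Comparing with $V=I$, every column of the minimizer has an entry of modulus $1-o(1)$. By orthogonality these entries lie in different rows, and we relabel so that they lie on the diagonal.

We claim that step 2 preserves two conditions: $\|V\|\le2$, and every column of $\operatorname{off}V$ has norm at most $1/10$. Let $d=\max_{i\ne j}|V_{ji}|\le1/10$.

By (C5), the diagonal entries of $\mathbb EX_V$ have modulus in $[0.98,1]$. Its off-diagonal part has entries at most $d^3$ and columns of norm at most $10^{-3}$. The absolute row and column sums of that part are at most $4d$, so its operator norm is at most $0.4$.

By Lemma 9, the sampling error has operator norm $o(1)$ and entries at most $\tau=C_\delta L^C/\sqrt N$. Normalization divides each column by at least $0.9$. Both conditions are thus preserved, and $d$ is replaced by at most $d/50+2\tau$. After $\lceil L\rceil$ iterations, $d\le1/N+3\tau$. ∎

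**Lemma 11.** *For every $\delta>0$, if $C_1$ is large enough, one round rejects a state in $\mathcal B_{n,n}$ with probability $O(\delta)$.*

*Proof.* Fix $V$ as in Lemma 10. Step 3 passes with probability $1-o(1)$, by sub-Gaussian tails. By (C1), it suffices to show $[f]\prec\sqrt{n/N}$ for the four maps.

Write $X=\mathbb EX_V(z)$ and $X^a=X_V(S^a)=X+\Xi^a$. By (C5) and Lemma 9, we may assume that all these matrices have norm at most $3$, and
$$\|\operatorname{off}X\|_F\prec nN^{-3/2},\qquad\|\operatorname{off}X^a\|_F\prec nN^{-1/2}.\tag{C7}$$

**Maps (a) and (b).** We have $\max_i\|x_i-v_i\|\prec\sqrt{n/N}$ by (C5) and Lemma 10. Lemma 9 then bounds both empirical means, using $h(z)=\bar z$ for (b). On $\mathcal A$ both maps are bounded by $CL^Cn$, which handles $J=\{1\}$.

**Maps (c) and (d), with $J=\emptyset$.** Let $F$ be $\Phi$ or $\bar\Psi$. Suppose one argument $Y$ is arbitrary and the other three, $Y^1,Y^2,Y^3$, have norm at most $3$. Then
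$$|F|\le C\|Y\|_F\sum_{b=1}^3\|\operatorname{off}Y^b\|_F.\tag{C8}$$
For $\Phi$, this follows from Cauchy–Schwarz and
$$\|\operatorname{off}(Y^{b\dagger}Y^{b'})\|_F\le3\|\operatorname{off}Y^b\|_F+3\|\operatorname{off}Y^{b'}\|_F.$$
For $\bar\Psi$, note that $\beta$ vanishes when three of its arguments are multiples of the same basis vector. Split the columns of each $Y^b$ into diagonal and off-diagonal parts, and apply Cauchy–Schwarz over the columns.

By (C7) and (C8), $F(X,X,X,X)\prec(n/N)^{3/2}$. Now replace the four arguments by $X^1,\dots,X^4$, one at a time. Given the earlier batches, the $a$-th change is a linear or antilinear functional of $\Xi^a$. By (C8), its coefficient matrix has Frobenius norm $\prec n/\sqrt N$. By Lemma 9, the change is $\prec n/N$. Hence
$$F(X^1,\dots,X^4)\prec n/N.$$
Given the $X^a$, inequality (C6) gives $\operatorname{Var}_z\Psi_z\le Cn$. Therefore $\Psi_Z-\bar\Psi\prec\sqrt{n/N}$.

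**Maps (c) and (d), with $J\ne\emptyset$.** The arguments are now $Y^a=X_V(s_a)$ for $a\in J$ and $Y^a=X^a$ otherwise. For $a\in J$, the matrix $Y^a$ has rank at most one and norm at most $CL^Cn$. It suffices to show that the suprema of $|\Phi|$ and $|\Psi_Z|$ over the $s_a\in\mathcal A$ are $\prec n^{|J|}$.

Let $\hat\Sigma=\operatorname{avg}_{z\in Z}zz^\dagger$, so that $\|\hat\Sigma\|\prec1$. Consider $\Phi$, and the three terms of $\Psi_Z$ of degree less than four in $z$. Each is a constant multiple of $\operatorname{tr}(A\operatorname{off}B)$ or $\sum_iA_{ii}B_{ii}$, where
$$A=Y^{1\dagger}KY^2,\qquad B=Y^{3\dagger}K'Y^4,\qquad K,K'\in\{I,\hat\Sigma\}.$$
Both expressions are symmetric in $A,B$, and one of these matrices has rank at most one. They are therefore bounded by $2\|A\|\|B\|\prec n^{|J|}$.

The remaining term is
$$\operatorname*{avg}_{z\in Z}\sum_i\langle y_i^1,z\rangle\langle z,y_i^2\rangle\langle y_i^3,z\rangle\langle z,y_i^4\rangle .$$

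If $J=\{a\}$, its modulus is at most $\|Y^a\|\,\|\operatorname{avg}_Z zh(z)^T\|$. Here $h_i$ is the product of the other three factors, or its conjugate. By Lemma 9 this is $\prec n$.

If $|J|\ge2$, the factors with $a\notin J$ are $\prec1$ uniformly in $i$ and $z\in Z$, because $Z$ is independent of $X^a$. The factors with $a\in J$ are at most $CL^3|\langle s_a,z\rangle|\le CL^5n$. For two distinct indices $a,b\in J$, we use instead
$$\operatorname*{avg}_{z\in Z}|\langle s_a,z\rangle\langle s_b,z\rangle|\le nL^2\|\hat\Sigma\|.$$
Summing over $i$ gives a bound $\prec n\cdot n^{|J|-2}\cdot n=n^{|J|}$. ∎

**Proof of Theorem 2.** Choose $c_5$ so that the distance in Lemma 8 is at most $\varepsilon$. Run $\lceil2/p_0\rceil$ independent rounds, and accept if all of them accept.

By Lemma 8, an $\varepsilon$-far state is accepted with probability at most $e^{-2}<1/3$. By Lemma 11, with $\delta$ a sufficiently small constant, a state in $\mathcal B_{n,n}$ is accepted with probability at least $2/3$.

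Each round uses $(\lceil L\rceil+6)N$ copies, and (C1) can be met with $N=O(n\varepsilon^{-4}\log^{C_1}(n/\varepsilon))$. ∎
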